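# Sampling on Matrix Manifolds Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of a Euclidean diffusion model in dimension $d$ takes $O(d)$ arithmetic operations. On $\mathrm{SO}(n)$ and $\mathrm U(n)$, where $d=\Theta(n^2)$, the fastest known models take $d^{\omega/2+o(1)}$, with $\omega$ the matrix multiplication exponent. We prove that this exponent is optimal. Any real-arithmetic program that samples $b$ such matrices from a joint density, within constant total variation error, needs $\Omega(b\,n^\omega)$ operations. In particular, Haar-random rotations can be sampled in nearly linear time if and only if $\omega=2$. The bound comes from a general principle: sampling on a manifold costs at least half the tensor rank of its second fundamental form. The curvature tensor similarly bounds the cost of a Brownian step in every coordinate system. We then treat finite precision. Any generator with $O(d)$ Gaussian inputs, a small enough inverse-polynomial Wasserstein error, and smoothness on an inverse-polynomial fraction of its inputs can be used to multiply integer matrices exactly. Finally, we show that training can avoid the lower bound. For conjugation-invariant noise on $\mathrm{SO}(n)$, large batches with the correct mean and nearly the variance of independent batches cost $d^{1+\varepsilon}$ operations per example.

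## 1 Introduction

Generative models for rotations, frames and quantum evolutions must produce points on a curved manifold $\mathcal M$. Diffusion models have been adapted to this setting [7, 10], but they pay for the geometry each time they noise a data point or take a sampling step.

Mangoubi, He and Vishnoi [11] reduced this cost by projecting a Euclidean diffusion onto $\mathcal M$. On the torus and sphere their training step takes essentially linear time. On $\mathrm{SO}(n)$ and $\mathrm U(n)$ it takes one spectral decomposition, or about $d^{\omega/2}$ operations, where now $\omega\le 9/4$ [15]. They identify the gap between manifold and Euclidean diffusion models as an open challenge. Can the remaining factor $d^{\omega/2-1}$ be removed by another projection, another forward process, or better coordinates?

The usual reductions do not answer this question. They show that computing a prescribed function of a given matrix is as hard as matrix multiplication [3, 4]. A sampler receives no matrix and computes no prescribed function, since only the law of its output is specified. Sampling can be strictly easier than computing [23]. Indeed, a Haar-random rotation can be sampled in $O(n^2)$ operations if it may be left as a product of reflections [18].

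**Our contributions.** We show that the gap is unavoidable for generation unless $\omega=2$, and that it is avoidable for training.

1. Sampling any density on an embedded manifold costs at least half the rank of its second fundamental form (Theorem 2.1). On $\mathrm{SO}(n)$ and $\mathrm U(n)$ this is $\Omega(d^{\omega/2})$ per sample, even when amortized over a batch or a trajectory.
2. Changing coordinates does not help. In every chart, the rank of the curvature tensor bounds the cost of a Brownian step from below (Theorem 2.3).
3. Small errors do not help smooth generators. An approximate generator faster than $n^{\omega-\varepsilon}$ would multiply integer matrices with exponent below $\omega$ (Theorem 2.6 and Corollary 2.7).
4. A gradient estimate needs only nearly uncorrelated examples. For conjugation-invariant noise, these can be produced in nearly linear time each (Theorem 2.8).

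The main idea is that a sampler is free to choose its tangential behavior, but the normal part of its second derivative is dictated by the manifold. On a matrix group, this normal part contains matrix multiplication. The finite-precision result needs two more ingredients. The first is a Sard-type bound with controlled dependence on dimension. The second is a way to multiply arbitrary matrices using only products from two large subspaces.

## 2 Results

### 2.1 Problem setup and model of computation

The norm $\|\cdot\|$ is the Frobenius norm on matrices and the operator norm on derivatives. Smooth means $C^\infty$.

**Programs.** A *program* is a tree with countably many nodes. Each internal node does one of the following:

- draws an independent real number from an absolutely continuous law;
- forms an affine combination of earlier values;
- applies a *gate*, which is any smooth function of two earlier values, defined on an open subset of $\mathbb R^2$;
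- branches according to any Borel function of the earlier values.

A leaf outputs a list of values. The *cost* of a run is the number of gates it uses.

Gates include multiplication, division, square roots and trigonometric functions. Real constants, linear maps, comparisons, rounding and ReLU networks of any size are free. A lower bound on cost is therefore also a lower bound on arithmetic operations, even after unlimited preprocessing.

**Tensors.** The rank $R(T)$ of a trilinear form is the least number of products of three linear forms that sum to $T$ over $\mathbb C$. The border rank $\underline R(T)\le R(T)$ is the least $r$ such that $T$ is a limit of forms of rank at most $r$. Neither increases when linear maps are applied to the arguments. We identify bilinear maps with trilinear forms, and write $\langle a,b,c\rangle$ for the product of an $a\times b$ and a $b\times c$ matrix. We use three known facts.

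- **(M1)** The direct sum of $b$ copies of $\langle p,p,p\rangle$ has border rank at least $b\,p^\omega$ [17].
- **(M2)** For fixed $\tau\ge1$, the product of an $n^\tau\times n$ and an $n\times n$ matrix takes $n^{1+\tau+1/(4\tau)+o(1)}$ operations [21].
- **(M3)** Square and rectangular exponents are the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. They are approached by recursing on fixed bilinear algorithms [3, 17].

### 2.2 Lower bounds in real arithmetic

Let $\mathcal M\subseteq\mathbb R^N$ be a smooth embedded submanifold. Its second fundamental form $\mathrm{II}_x$ is a bilinear map from the tangent space to the normal space. Put
$$\mathsf r(\mathcal M)=\min_{x\in\mathcal M}R(\mathrm{II}_x).$$

**Theorem 2.1 (Cost of sampling on a manifold).** *Let $\mu$ be a probability measure with a density on $\mathcal M$. Suppose that a program halts almost surely and that its output law is within $\varepsilon$ of $\mu$ in total variation. Then its cost is at least $\mathsf r(\mathcal M)/2$ with probability at least $1-\varepsilon$.*

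**Corollary 2.2.** *If $\mathcal M$ is $\mathrm{SO}(n)^b$ or $\mathrm U(n)^b$, the cost is at least $\frac b2\lfloor n/3\rfloor^\omega$ with probability at least $1-\varepsilon$.*

The corollary covers $b$ independently noised data points, as in the training algorithm of [11]. It also covers $b$ successive iterates of any sampler with transition densities.

The exponent is attained. If $Z$ is a Gaussian matrix and $Z^*Z=C^*C$ is its Cholesky factorization, then $ZC^{-1}$ is Haar distributed [13]. For $\mathrm{SO}(n)$, multiply one column by the sign of the determinant. Block recursion does all of this in $n^{\omega+o(1)}$ operations. Thus the exponent of Haar sampling is exactly $\omega$.

**Arbitrary coordinates.** Let $(\mathcal M,g)$ be a Riemannian manifold with curvature tensor $\mathrm{Rm}$, and put
$$\mathsf k(\mathcal M)=\min_{x\in\mathcal M}\ \max_{w\in \mathcal T_x\mathcal M}\ \underline R\big(\mathrm{Rm}_x(\cdot,\cdot,\cdot,w)\big).$$
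A *Brownian step* in a chart $O\subseteq\mathbb R^d$ is a smooth map $\Phi(x,\xi)\in\mathbb R^d$, defined for $x\in O$ and $\xi$ near $0\in\mathbb R^m$, such that
$$\Phi(x,0)=x,\qquad \sigma(x)\sigma(x)^\top=g(x)^{-1},\qquad\text{where }\sigma(x)=\partial_\xi\Phi(x,0).$$
Examples are the Euler–Maruyama noise update $x+\sigma(x)\xi$, the geodesic random walk, and its variants with any retraction.

**Theorem 2.3 (Cost of curvature).** *There is an absolute constant $c>0$ such that the following hold.*

*(a) Every isometric embedding of $\mathcal M$ has $\mathsf r(\mathcal M)\ge \mathsf k(\mathcal M)/2$.*

*(b) If a deterministic program computes a Brownian step, in any chart, with cost at most $s$ at almost every input, then $s\ge c\,\mathsf k(\mathcal M)$.*

**Corollary 2.4.** *The groups $\mathrm{SO}(n)$ and $\mathrm U(n)$, and the positive definite $n\times n$ matrices with the affine-invariant metric, have $\mathsf k\ge\lfloor n/4\rfloor^\omega$. The Grassmannian of $q$-planes in $\mathbb R^n$, for $2\le q\le n/2$, has $\mathsf k=\Omega(\underline R\langle q,n,q\rangle)$.*

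For the groups, Cayley coordinates give $\sigma(S)\xi=\frac12(I+S)\xi(I-S)$. At a positive definite matrix $CC^\top$ one can take $\sigma\xi=C\xi C^\top$. So the exponent $\omega$ is again attained.

### 2.3 Lower bound at finite precision

A total variation guarantee requires outputs that lie exactly on $\mathcal M$. We now drop this requirement, together with all restrictions on how the sampler computes.

Let $\mathcal M$ be $\mathrm{SO}(n)$ or $\mathrm U(n)$, with $n\ge6$ and $d=\dim\mathcal M$. A *generator* is a Borel map $G$ from $\mathbb R^m$ to real or complex $n\times n$ matrices, respectively. It is run on $Z\sim N(0,I_m)$. For a sufficiently large absolute constant $C_0$, take an integer $k$ and numbers $L,\delta$ with
$$k\ge C_0\max(1,m/d),\qquad L\ge\max(n,m,k),\qquad \delta=L^{-C_0k}.$$
When $m=O(d)$, as in [11], one can take $k$ constant and $\delta=1/\mathrm{poly}(n)$.

**Assumption 2.5 (Accuracy and average-case smoothness).**

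*(a) The law of $G(Z)$ is within $1$-Wasserstein distance $\delta$ of a law $\mu$ on $\mathcal M$ whose density with respect to Haar probability measure is at most $L^d$.*

*(b) For each $z$ in a Borel set of Gaussian measure at least $1/L$, there is a polynomial map $P$ of degree less than $k$ such that*
$$\|G(z+v)-P(v)\|\le\delta+(L|v|)^k\qquad\text{for all }|v|\le1/L.$$

The density bound in (a) allows Haar measure and also laws concentrated at scale $1/\mathrm{poly}(n)$.

By Cauchy's estimates, (b) holds with $L=\mathrm{poly}(n)$ whenever $G$ approximates a map that is analytic and polynomially bounded on a complex ball of radius $1/\mathrm{poly}(n)$ around a typical input. QR and polar factors, exponentials and Cayley transforms are of this kind. So is the eigenvector projection of [11], with a locally analytic choice of phases, wherever the eigenvalue gaps are at least $1/\mathrm{poly}(n)$. We assume no lower bound on the Jacobian, and $G$ need not be continuous.

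**Theorem 2.6 (Approximate generators multiply matrices).** *Suppose Assumption 2.5 holds, and let $p=\lfloor n/3\rfloor$. There are a point $z_0$, linear maps $\Lambda_i',\Lambda_i''$ and affine maps $\Lambda_i$, for $1\le i\le r=O(\log^3n)$, such that for all $A,B\in\{0,1\}^{p\times p}$,*
$$\Big\|AB-\sum_{i=1}^r\Lambda_i\big(G(z_0+\Lambda_i'A+\Lambda_i''B)\big)\Big\|\le\frac14. \tag{1}$$
*All coefficients are dyadic rationals with $O(k\log L)$ bits. The bound still holds if each value of $G$ is perturbed by at most $\delta$.*

Rounding the sum in (1) gives $AB$ exactly.

**Corollary 2.7.** *Suppose that for every large $n$ some generator satisfies Assumption 2.5 with $k\log L=n^{o(1)}$, and can be evaluated to accuracy $\delta$ in time $O(n^c)$, where $2\le c<\omega$. Then for some $\varepsilon>0$, the integer product of two $N\times N$ zero–one matrices can be computed in time $O(N^{\omega-\varepsilon})$.*

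Here time means either Boolean circuit size or word-RAM time with advice depending only on the dimension. The conclusion would refute the nonuniform form of the standard hypothesis that Boolean matrix multiplication and triangle detection need time $N^{\omega-o(1)}$ [1]. Under that hypothesis, no smooth projection from $\mathbb R^{O(d)}$ improves the running time $d^{\omega/2}\log(1/\delta)$ to $d^{\omega/2-\varepsilon}\,\mathrm{polylog}(1/\delta)$.

### 2.4 Training algorithm and runtime

Call a training scheme on $\mathrm{SO}(n)$ *conjugation-invariant* if each example has the form
$$\big(t,\ UVDV^\top,\ UVD'V^\top\big). \tag{2}$$
The three entries are the time, the noised point and the regression target. Here $U$ is a data point, $D$ and $D'$ are block diagonal with blocks of size at most two, and $V$ is Haar distributed and independent of $(U,t,D,D')$.

Riemannian flow matching [6] with a Haar prior has this form. If $Ve^\Theta V^\top$ is a Haar rotation, take $D=e^{t\Theta}$ and $D'=D\Theta$. The angles in $\Theta$ can be sampled to accuracy $\delta$ in $\tilde O(n^2\log(1/\delta))$ operations by bisection on a tridiagonal model [8].

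**Theorem 2.8 (Nearly linear training).** *Fix $\beta\ge0$ and let $b=\lceil n^\beta\rceil$. Given $b$ independent copies of $(U,t,D,D')$, Algorithm 1 produces $b$ examples using*
$$d^{\,1+\frac1{8(1+\beta)}+o(1)}$$
*arithmetic operations per example. Each example has exactly the law (2). For every vector-valued function $h$ of an example with variance $\varsigma^2=\mathbb E|h-\mathbb Eh|^2<\infty$, the batch average of $h$ has variance at most $(1+1/n)\varsigma^2/b$.*

Taking $h$ to be the loss gradient gives an unbiased estimate with essentially the variance of an independent batch.

| Task on $\mathrm{SO}(n)$ | Cost per point | Reference |
|---|---|---|
| Sampling a density in total variation | $\Omega(d^{\omega/2})$ | Corollary 2.2 |
| Brownian step in any chart | $\Omega(d^{\omega/2})$ | Corollary 2.4 |
| Smooth approximate generator | no $d^{\omega/2-\varepsilon}$, conditionally | Corollary 2.7 |
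| Example (2) in a large batch | $O(d^{1+\varepsilon})$ | Theorem 2.8 |

**Comparison with prior work.** We know of no earlier lower bound for these sampling tasks beyond the output size $\Omega(d)$. Recent work bounds the number of steps of Riemannian diffusion models [24], trains them using only the exponential map [9], and bounds score queries from below in Euclidean space [25]. Our bounds concern the cost of each step.

Extracting a bilinear algorithm from the Taylor expansion of a circuit is Strassen's idea [19]. Bürgisser, Karpinski and Lickteig [4] used differential methods to show that problems such as finding an orthogonal basis for a given form are as hard as matrix multiplication. Mignon and Ressayre [14] used the second fundamental form of a hypersurface to bound determinantal complexity. Lemma 5.2 is a version of Yomdin's quantitative Sard theorem [26] with explicit dependence on dimension.

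**Scope.** The lower bounds are superlinear in $d$ only if $\omega>2$. Theorem 2.6 does not cover arbitrary discontinuous samplers. Short products of random plane rotations are conjectured to be computationally indistinguishable from Haar rotations [22, 16]. If so, no efficient reduction that only inspects samples can prove our results. The reduction in (1) chooses the generator's input. Theorem 2.8 relies on fast rectangular multiplication and is an asymptotic statement.

## 3 Derivation of the training algorithm

Corollary 2.2 applies when a batch has a joint density. To avoid it, we share one dense rotation across the batch and rerandomize it cheaply for each example. A *Kac rotation* rotates a uniformly chosen coordinate plane by a uniform angle.

**Algorithm 1 (Batch generation).** The input is $(U_j,t_j,D_j,D_j')$ for $j\le b$.

1. Sample one Haar rotation $V$.
2. For each $j$, independently sample a product $K_j$ of $\ell=\lceil n\log(bn)\rceil$ independent Kac rotations, and keep it in factored form.
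3. Compute all $U_jK_j$. Stack them and multiply by $V$ to obtain $W_j=U_jK_jV$.
4. Stack all $W_jD_j$ and $W_jD_j'$, and multiply by $V^\top$.
5. Output $(t_j,\ W_jD_jV^\top K_j^\top,\ W_jD_j'V^\top K_j^\top)$ for each $j$.

**Proof of Theorem 2.8.** Example $j$ is (2) with $K_jV$ in place of $V$. This matrix is Haar distributed, so the example has the right law.

Multiplying by $K_j$, $K_j^\top$, $D_j$ or $D_j'$ takes $O(n^2\log n)$ operations. By (M2) with $\tau=1+\beta$, the stacked products take $b\,n^{2+1/(4\tau)+o(1)}$ operations. This also covers sampling $V$.

Let $\mathcal Kf(V)=\mathbb Ef(KV)$, where $K$ is a Kac rotation. The operator $\mathcal K$ on $L^2(\mathrm{SO}(n))$ is an average of orthogonal projections, so it is positive semidefinite. Its spectral gap is $\frac{n+2}{2n(n-1)}\ge\frac1{2n}$ [12, 5].

Put $f(V)=\mathbb E[h\mid V]-\mathbb Eh$ under the law (2), so that $\|f\|_2\le\varsigma$. Conditionally on the shared $V$, the examples are independent, and each has centered mean $\mathcal K^\ell f(V)$. Two distinct examples therefore have covariance
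$$\|\mathcal K^\ell f\|_2^2\le\Big(1-\frac1{2n}\Big)^{2\ell}\varsigma^2\le\frac{\varsigma^2}{bn}.$$
Summing variances and covariances proves the claim. ∎

## 4 Overview of the proofs of the lower bounds

**Real arithmetic.** Fixing the branches of a sampler leaves a smooth map $F$ built from $s$ gates, and its second derivative has rank at most $2s$. If $F$ contributes to a density on $\mathcal M$, Sard's theorem gives a point where $dF$ is onto the tangent space. At that point the normal part of $d^2F$ is the second fundamental form. For a Brownian step, the curvature tensor is assembled in a similar way from the second and third derivatives.

**Finite precision.** If $I+X$ is unitary, then $X+X^*=-X^*X$. When $X$ is small and close to a prescribed skew matrix $w$, the linear expression $X+X^*$ reveals $w^2$. We must therefore find an input near which we can steer the generator.

Smoothness replaces $G$ by a polynomial on each of many small cubes. If all these polynomials had many small singular values, their images could not carry the mass of $\mu$. This gives a point where most tangent directions can be steered, but we have no control over which ones. Lemma 5.3 shows that any large enough subspace of directions suffices.

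The linear maps in (1) are dense, but they do not depend on $A$ or $B$. Their cost can be amortized over many products.

## 5 Full proofs of the lower bounds

### 5.1 Derivatives of programs

Each leaf of a program determines a smooth map $F$ of the inputs and draws, defined on an open set. It also determines a Borel subset $E$ on which that leaf is reached. We use the following fact.

**(Z)** *All derivatives of a smooth function vanish almost everywhere on its zero set.*

Indeed, the zeros at which the gradient is nonzero form a hypersurface, which is a null set. Apply the same observation to each derivative in turn.

Call a quadrilinear form *split of width $r$* if, after reordering its arguments, it equals
$$\sum_{i,j\le r}C_{ij}\,\alpha_i(v_1)\,\alpha'_i(v_2)\,\beta_j(v_3)\,\beta'_j(v_4)$$
for some linear forms and scalars. Fixing any one argument leaves a trilinear form of rank at most $r$. A sum of $r$ products of four linear forms is split of width $r$. Applying linear maps to the arguments preserves the property.

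**Lemma 5.1.** *Suppose $F$ is computed without branching, using $s$ gates. At each point:*

*(i) $d^2F(u,v)=\sum_{i\le2s}\ell_i(u)\ell_i(v)\,w_i$ for some linear forms $\ell_i$ and vectors $w_i$;*

*(ii) $\langle y,d^3F(u,v,w)\rangle$ is a sum of four split forms of width at most $8s$.*

**Proof.** Let gate $j$ apply $\gamma_j$ to the pair $a_j$. This pair is affine in the input and in the earlier gate values. By the chain rule and induction, the second derivative of every computed value lies in the span of the forms
$$B_j(u,v)=\gamma_j''(da_ju,da_jv),\qquad j\le s.$$
Diagonalizing each symmetric $2\times2$ matrix $\gamma_j''$ proves (i).

In the same way, every third derivative lies in the span of the forms
$$T_j(u,v,w)=\gamma_j'''(da_ju,da_jv,da_jw)+\sum_{\text{cyclic}}\gamma_j''\big(d^2a_j(u,v),da_jw\big).$$
Hence $\langle y,d^3F\rangle=\sum_j\langle y,w_j'\rangle T_j$ for some vectors $w_j'$. The terms with $\gamma_j'''$ give at most $8s$ products of four linear forms.

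In each of the three remaining sums, expand $d^2a_j$ using the same forms $\ell_i$ as in (i). The result is a bilinear combination of the $2s$ products $\ell_i(u)\ell_i(v)$ and the $2s$ products $(da_jw)_e\langle y,w_j'\rangle$, where $e\in\{1,2\}$. It is split of width $2s$. ∎

### 5.2 Proof of Theorem 2.1 and Corollary 2.2

**Step 1: One leaf.** Fix a leaf $(F,E)$ with $s<\mathsf r(\mathcal M)/2$ gates. Cover $\mathcal M$ by countably many open sets $O\subseteq\mathbb R^N$ with coordinates $(\chi,\eta)\in\mathbb R^d\times\mathbb R^{N-d}$ in which $\mathcal M\cap O=\{\eta=0\}$.

By (Z), at almost every $z\in E\cap F^{-1}(\mathcal M\cap O)$ the first two derivatives of $\eta\circ F$ vanish. Fix such a point, and write $x=F(z)$ and $J=dF(z)$. Then $J$ maps into $\mathcal T_x\mathcal M$, and
$$d^2\eta(Ju,Jv)+d\eta\big(d^2F(u,v)\big)=0.$$
Differentiating $\eta$ along curves in $\mathcal M$ gives $d^2\eta(a,a')+d\eta(\mathrm{II}_x(a,a'))=0$ for tangent vectors $a,a'$. The kernel of $d\eta$ is the tangent space, so
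$$\mathrm{II}_x(Ju,Jv)=\big(d^2F(u,v)\big)^\perp.$$

If $J$ were onto $\mathcal T_x\mathcal M$, Lemma 5.1 would give $R(\mathrm{II}_x)\le2s<\mathsf r(\mathcal M)$, a contradiction. So $z$ is a critical point of $\chi\circ F$. By Sard's theorem, the critical values form a null set.

**Step 2: All leaves.** Take the union over all the sets $O$ and all leaves of cost less than $\mathsf r(\mathcal M)/2$. We obtain a null set $S\subseteq\mathcal M$ such that almost every such run has its output in $S\cup(\mathbb R^N\setminus\mathcal M)$. This set has $\mu$-measure zero. These runs therefore have probability at most $\varepsilon$, which proves Theorem 2.1.

**Step 3: Matrix groups.** The geodesic $Ue^{tX}$ has initial acceleration $UX^2$. Hence
$$\mathrm{II}_U(UX,UY)=\tfrac12U(XY+YX).$$
For $p=\lfloor n/3\rfloor$ and real $p\times p$ matrices $A,B$, define the following skew matrices, padded with zeros to size $n$:
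$$\mathsf a(A)=\begin{pmatrix}0&A&0\\-A^\top&0&0\\0&0&0\end{pmatrix},\qquad 
\mathsf b(B)=\begin{pmatrix}0&0&0\\0&0&B\\0&-B^\top&0\end{pmatrix}. \tag{3}$$
The $(1,3)$ block of $\mathsf a(A)\mathsf b(B)+\mathsf b(B)\mathsf a(A)$ is $AB$. The second fundamental form of a product manifold is the direct sum of those of its factors. By (M1), $\mathsf r\ge b\,p^\omega$. ∎

### 5.3 Proof of Theorem 2.3 and Corollary 2.4

**Step 1: Isometric embeddings.** The Gauss equation reads
$$\mathrm{Rm}(u,v,y,w)=\langle\mathrm{II}(u,w),\mathrm{II}(v,y)\rangle-\langle\mathrm{II}(u,y),\mathrm{II}(v,w)\rangle.$$
For fixed $w$, each term is $\mathrm{II}$ with linear maps applied to its arguments. This proves (a).

**Step 2: Curvature from a Brownian step.** Fix $x_0\in O$. Put $a=\sigma\sigma^\top=g^{-1}$, and let subscripts denote directional derivatives at $x_0$. Then
$$a_u=\sigma_u\sigma^\top+\sigma\sigma_u^\top,\qquad 
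a_{uv}=\sigma_{uv}\sigma^\top+\sigma\sigma_{uv}^\top+\sigma_u\sigma_v^\top+\sigma_v\sigma_u^\top,$$
$$g_u=-ga_ug,\qquad g_{uv}=-ga_{uv}g+ga_uga_vg+ga_vga_ug.$$
In coordinates, $\mathrm{Rm}$ is a linear combination of four terms $g_{uv}(y,w)$ and two terms $g^{-1}(\Gamma(u,v),\Gamma(y,w))$, with the arguments permuted. Here
$$2\Gamma(u,v)(\zeta)=g_u(v,\zeta)+g_v(u,\zeta)-g_\zeta(u,v).$$

The derivatives $\sigma_u$ and $\sigma_{uv}$ are restrictions of $d^2\Phi$ and $d^3\Phi$ at $(x_0,0)$. Substitution expresses $\mathrm{Rm}_{x_0}$ as a sum of $O(1)$ terms of two kinds:

- the four-index tensor $d^3\Phi$, with a linear map applied to each index;
- two copies of the three-index tensor $d^2\Phi$, with a linear map applied to each index, and with one index of the first contracted against one index of the second.

**Step 3: Bounding the rank.** By (Z), at almost every $(x,\xi)$ the derivatives of $\Phi$ agree with those of a leaf with at most $s$ gates. Insert the derivatives at such a point into the expression from Step 2, keeping all the linear maps fixed.

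By Lemma 5.1, a term of the first kind is a sum of four split forms of width at most $8s$. A term of the second kind is split of width $2s$. Fixing $w$ therefore leaves a form of rank $O(s)$. Letting $(x,\xi)\to(x_0,0)$ gives $\underline R(\mathrm{Rm}_{x_0}(\cdot,\cdot,\cdot,w))=O(s)$. This proves (b).

**Step 4: Symmetric spaces.** Each space in Corollary 2.4 is homogeneous. At a base point, its curvature is a nonzero multiple of $\langle[[X,Y],Z],W\rangle$. Its tangent space contains all matrices
$$\hat X=\begin{pmatrix}0&\epsilon X^\top\\X&0\end{pmatrix},\qquad X\in\mathbb R^{(n-q)\times q}.$$
Here $\epsilon=1$ for positive definite matrices and $\epsilon=-1$ otherwise. For the spaces other than Grassmannians, take $q=\lfloor n/2\rfloor$. The lower left block of $[[\hat X,\hat Y],\hat Z]$ is
$$\epsilon\big[(XY^\top-YX^\top)Z-Z(X^\top Y-Y^\top X)\big].$$

Let $h=\lfloor q/2\rfloor$ and $A,B\in\mathbb R^{(n-q-h)\times h}$. Adding a zero column if $q$ is odd, set
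$$X=\begin{pmatrix}0&0\\A&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&0\\0&B\end{pmatrix},\qquad Z=\begin{pmatrix}I_h&0\\0&0\end{pmatrix}.$$
The expression above then has upper right block $-\epsilon A^\top B$. Since $Z$ is fixed and $\mathrm{Rm}$ is antisymmetric in its last two arguments,
$$\mathsf k\ge\underline R\langle h,n-q-h,h\rangle.$$
The first claim of the corollary follows from (M1). For the second, note that $n-q-h\ge n/4$ and $h\ge q/3$. So $\langle q,n,q\rangle$ splits into $O(1)$ products of this shape. ∎

### 5.4 Images of nearly singular polynomial maps

**Lemma 5.2.** *Let $P:\mathbb R^m\to\mathbb R^D$ be a polynomial map of degree at most $k$. Let $0<\lambda\le M$ and $j\le D$. Suppose that for all $|x|\le2$ we have $\|dP(x)\|\le M$, and at most $j$ singular values of $dP(x)$ exceed $\lambda$. Then the image of the unit ball can be covered by at most*
$$(2k)^m(6\sqrt D)^D(M/\lambda)^j$$
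*balls of radius $2\lambda$.*

**Proof.** By Sard's theorem, the map $(x,w)\mapsto x-\lambda^{-1}dP(x)^\top w$ on $\mathbb R^{m+D}$ has a regular value $a$ with $|a|\le0.1$. Its level set is a $D$-dimensional manifold. Let $S$ be the part of this manifold where $|x|<2$ and $|w|<2$.

Suppose $y$ is within $\lambda$ of the image of the unit ball. Let $x\in\mathbb R^m$ minimize $|x-a|^2+|y-P(x)|^2/\lambda^2$, and put $w=(y-P(x))/\lambda$. The minimum is at most $2.21$, so $|x|<2$ and $|w|<2$. The first-order condition says that $(x,w)\in S$. Thus the $\lambda$-neighborhood of the image lies in $H(S)$, where $H(x,w)=P(x)+\lambda w$.

The Jacobian of $H$ on $S$ is at most
$$\det(dP\,dP^\top+\lambda^2I)^{1/2}\le2^{D/2}M^j\lambda^{D-j}.$$

To bound the volume of $S$, project it onto each coordinate $D$-plane. At every point the squared Jacobians of these projections sum to one, so their absolute values sum to at least one. Each projection has its image in $[-2,2]^D$. A regular point in one of its fibers is a nondegenerate solution of $m$ equations of degree at most $k$ in $m$ unknowns. By Bézout's theorem, each fiber has at most $k^m$ such points. The area formula gives $\mathrm{vol}_D(S)\le2^{m+D}4^Dk^m$.

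Finally, take a maximal $2\lambda$-separated subset of the image. The open $\lambda$-balls around its points are disjoint and lie in $H(S)$. Each has volume at least $(2\lambda/\sqrt D)^D$. Comparing volumes proves the lemma. ∎

### 5.5 Multiplying matrices from large subspaces

**Lemma 5.3.** *Let $p\ge2$, and let $\mathcal A,\mathcal B\subseteq\mathbb R^{p\times p}$ be subspaces of codimension at most $p^2/32$. For every $\ell\ge1$ there are linear contractions $\alpha_i:\mathbb R^{p\times p}\to\mathcal A$ and $\beta_i:\mathbb R^{p\times p}\to\mathcal B$, and orthogonal matrices $P_i,Q_i$, for $i\le r=O(\ell\log^2p)$, such that for all $A,B$,*
$$\Big\|AB-\sum_{i\le r}P_i\,\alpha_i(A)\,\beta_i(B)\,Q_i\Big\|\le2\cdot3^{-\ell}\|A\|\|B\|.$$

**Proof. Step 1: A good subspace for the inner index.** For $P\in\mathrm O(p)$, let $\Pi_P$ be the orthogonal projection onto $(P\mathcal A)^\perp$. Its Haar average is positive semidefinite and commutes with left multiplication by $\mathrm O(p)$. So the average has the form $A\mapsto AN$ with $N\succeq0$. Taking traces gives $p\operatorname{tr}N\le p^2/32$.

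Likewise, the average projection onto $(\mathcal BQ)^\perp$ has the form $B\mapsto N'B$, with $N'\succeq0$ and $\operatorname{tr}N'\le p/32$.

Fewer than $p/2$ eigenvalues of $N+N'$ exceed $1/8$. Let $\pi$ be the spectral projection onto the others. Then $\pi N\pi\preceq I/8$ and $\pi N'\pi\preceq I/8$. Since $\operatorname{rank}\pi\ge p/2$, there is a partial isometry $T$ with $T^\top T=I-\pi$ and $\pi T=T$.

**Step 2: Decomposing each factor.** Let $\mathcal E=\{A:A=A\pi\}$. The matrix Hoeffding inequality [20] concerns $h$ independent, centered, symmetric operators of norm at most one on a space of dimension at most $p^2$. It says that their average has an eigenvalue above $1/8$ with probability at most $p^2e^{-h/512}$.

Hence there are $P_1,\dots,P_h$, with $2\le h=O(\log p)$, such that the compression $S_0$ to $\mathcal E$ of
$$S=\frac1h\sum_{i\le h}(\mathrm{Id}-\Pi_{P_i})$$
satisfies $S_0\succeq\frac34\mathrm{Id}$. For $A\in\mathcal E$, put $\tilde A=SS_0^{-1}A$. Then $\tilde A=\sum_iP_i\alpha_i(A)$, where
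$$\alpha_i(A)=h^{-1}P_i^\top(\mathrm{Id}-\Pi_{P_i})S_0^{-1}A$$
defines a contraction into $\mathcal A$.

The projection of $\tilde A$ onto $\mathcal E$ is $A$. Thus $\tilde A=A+A'$ with $A'\pi=0$. Since $S^2\preceq S$,
$$\|A\|^2+\|A'\|^2=\|\tilde A\|^2\le\langle S_0^{-1}A,A\rangle\le\tfrac43\|A\|^2.$$
So $\|A'\|\le\|A\|/\sqrt3$.

In the same way, for $B=\pi B$ we obtain $\tilde B=\sum_j\beta_j(B)Q_j=B+B'$, with $\pi B'=0$ and $\|B'\|\le\|B\|/\sqrt3$.

**Step 3: Iteration.** The cross terms $AB'$ and $A'B$ vanish. Therefore
$$AB=\tilde A\tilde B+(-A'T^\top)(TB').$$
The first product is a sum of $h^2$ terms of the required form. In the second, the left factor is linear in $A$ and lies in $\mathcal E$. The right factor is linear in $B$ and is fixed by $\pi$. Each has shrunk by a factor of at least $\sqrt3$. Repeating the construction $\ell$ times leaves an error of at most $3^{-\ell}\|A\|\|B\|$.

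For general $A$ and $B$, apply this to both terms of $AB=(A\pi)(\pi B)+(AT^\top)(TB)$. ∎

### 5.6 Proof of Theorem 2.6

Put $\lambda=\delta^{1/10}$ and $\rho=L^{-C_0-1}/4$. We write $X\lesssim Y$ for $X\le L^{O(1)}Y$. The constants in these exponents are absolute and independent of $C_0$, which is chosen last. In particular, we may assume $L^{O(k)}\lambda\le1$ for each of the finitely many such factors below.

We use three inequalities for a real polynomial $f$ of degree at most $e$.

- *Remez* [2]. If $E$ occupies a fraction $\theta$ of a convex body $K\subset\mathbb R^m$, then $\sup_K|f|\le(4m/\theta)^e\sup_E|f|$.
- *Chebyshev.* Dilating a cube about its center by $t\ge1$ multiplies $\sup|f|$ by at most $(2t)^e$.
- *Markov.* On $[-1,1]$, we have $\sup|f'|\le e^2\sup|f|$.

**Step 1: Local polynomial models.** Couple $Z$ with $Y\sim\mu$ so that $\mathbb E\|G(Z)-Y\|\le\delta$. Let $\Omega$ consist of the points $z$ from Assumption 2.5(b) that satisfy $|z|\le4L$ and $\operatorname{dist}(G(z),\mathcal M)\le8L\delta$. Its Gaussian measure is at least
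$$\frac1L-\frac1{16L}-\frac1{8L}\ge\frac3{4L}.$$

Tile $\mathbb R^m$ by cubes of diameter $\rho$. Call a cube *heavy* if $\Omega$ holds at least a $1/(4L)$ fraction of its Gaussian measure. The heavy cubes have total measure at least $1/(2L)$. Their number is at most
$$(10L\sqrt m/\rho)^m\le L^{C_0m+O(m)}.$$
On a heavy cube the Gaussian density varies by a factor of at most two. So $\Omega$ occupies at least a $1/(8L)$ fraction of its volume.

For each heavy cube $Q$, choose $z_Q\in Q\cap\Omega$. Since $(4L\rho)^k=\delta$, there is a polynomial map $P_Q$ of degree less than $k$ with
$$\|G(z_Q+\rho x)-P_Q(x)\|\le2\delta\qquad(|x|\le4). \tag{4}$$
In the variable $x$, the cube $Q$ lies in the unit ball. Its dilate by $9\sqrt m$ contains the ball of radius four.

At the points of $Q\cap\Omega$ we have $\|P_Q^*P_Q-I\|\lesssim\delta$. Applying the Remez and Chebyshev inequalities to each real coordinate of $P_Q^*P_Q-I$ gives
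$$\|P_Q(x)^*P_Q(x)-I\|\le L^{O(k)}\delta\le\lambda^9\qquad(|x|\le4). \tag{5}$$
In particular $\|P_Q\|\le2\sqrt n$ there. Markov's inequality along segments now gives
$$\|dP_Q\|\lesssim1,\qquad\|d^2P_Q\|\lesssim1,\qquad\|d(P_Q^*P_Q)\|\lesssim\lambda^9\qquad(|x|\le3). \tag{6}$$

**Step 2: A point of nearly full rank.** Let $j=\lfloor 511d/512\rfloor$. We claim that for some heavy $Q$ and some $|x_0|\le2$, more than $j$ singular values of $dP_Q(x_0)$ exceed $\lambda$.

Suppose not. The ambient real dimension is at most $3d$. By Lemma 5.2 and (6), the images of the unit ball under all the $P_Q$ are covered by $L^{C_0m+O(m+d)}\lambda^{-j}$ balls of radius $2\lambda$.

With probability at least $1/(2L)-\delta/\lambda\ge1/(4L)$, the point $Z$ lies in a heavy cube and $\|G(Z)-Y\|\le\lambda$. On this event, $Y$ is within $4\lambda$ of one of the centers.

Every Frobenius ball of radius $t$ has Haar measure at most $(32t)^d$. To see this, note that if it meets $\mathcal M$, it lies in a ball of radius $2t$ centered on $\mathcal M$. All such balls have the same measure. The ball of radius $1/4$ in the Lie algebra contains at least $(32t)^{-d}$ points at mutual distance at least $8t$. The exponential map shrinks distances there by a factor less than two, so the $2t$-balls around their images are disjoint.

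Using the density bound on $\mu$ and $kd\ge C_0\max(m,d)$, we obtain
$$\frac1{4L}\le L^{C_0m+O(m+d)}\lambda^{d-j}\le L^{C_0m+O(m+d)-C_0^2\max(m,d)/5120}.$$
This is false when $C_0$ is large, which proves the claim. Fix such $Q$ and $x_0$, and put $P=P_Q$ and $z_0=z_Q+\rho x_0$.

**Step 3: Squaring skew matrices.** Let $U_0$ be the unitary polar factor of $P(x_0)$. By (5), $\|P(x_0)-U_0\|\le\lambda^9$.

Let $Jv$ be the skew-Hermitian part of $U_0^*dP(x_0)v$. By (6), the Hermitian part has norm $\lesssim\lambda^9|v|$. So $J$, which maps into the $d$-dimensional Lie algebra, has more than $j$ singular values that are at least $\lambda/2$. Let $\mathcal W$ be the span of the corresponding left singular vectors. It has codimension at most $d/512$ in the Lie algebra. On $\mathcal W$, the map $J$ has a right inverse $J^+$ of norm at most $2/\lambda$.

For $w\in\mathcal W$ with $\|w\|\le1$, put
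$$v=\lambda^3J^+w,\qquad X=U_0^*P(x_0+v)-I.$$
Then $|v|\le2\lambda^2$. Taylor's theorem and (6) give $\|X-\lambda^3w\|\lesssim\lambda^4$. Since $w^*=-w$, it follows that $\|X^*X+\lambda^6w^2\|\lesssim\lambda^7$.

By (5), $\|X+X^*+X^*X\|\le\lambda^9$. Hence $\|X+X^*-\lambda^6w^2\|\lesssim\lambda^7$. Write $\Gamma=G(z_0+\rho\lambda^3J^+w)$. Using (4), we conclude that
$$\big\|\lambda^{-6}\big(U_0^*\Gamma+\Gamma^*U_0-2I\big)-w^2\big\|\lesssim\lambda. \tag{7}$$
By (4) and (6), this remains true if the query point moves by $\rho\delta$ or if $\Gamma$ changes by $\delta$.

**Step 4: Arbitrary products.** With the notation of (3), let
$$\mathcal A=\{A:\mathsf a(A)\in\mathcal W\},\qquad\mathcal B=\{B:\mathsf b(B)\in\mathcal W\}.$$
Since $d\le n^2\le16p^2$, both have codimension at most $p^2/32$. Apply Lemma 5.3 with $\ell=O(\log p)$ chosen so that $2\cdot3^{-\ell}p^2\le1/8$.

For zero–one matrices $A$ and $B$, the matrix
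$$w_i=\frac{\mathsf a(\alpha_i(A))+\mathsf b(\beta_i(B))}{2p}$$
lies in $\mathcal W$ and has norm at most one. The $(1,3)$ block of $4p^2w_i^2$ is $\alpha_i(A)\beta_i(B)$.

The query point for $w_i$ has the form $z_0+\Lambda_i'A+\Lambda_i''B$. Let $\Lambda_i(\Gamma)$ be obtained from the affine expression in (7) by taking the real part of its $(1,3)$ block, scaling by $4p^2$, and multiplying by $P_i$ on the left and $Q_i$ on the right. The total error in (1) is at most $1/8+L^{O(1)}\lambda\le3/16$.

All coefficients have magnitude $\lesssim\lambda^{-6}$. Round them to $O(\log(1/\delta))=O(k\log L)$ bits. This moves each query by at most $\rho\delta$, which (7) allows, and adds at most $1/16$ to the final error. ∎

### 5.7 Completing the proof of Corollary 2.7

**Step 1: Amortizing the linear maps.** Choose $c'\in(c,\omega)$, and choose $\tau\ge1$ with $2+1/(2\tau)<c'$. Since $m\le kd$, each linear map in (1) is a matrix with both dimensions at most $u=n^{2+o(1)}$. After scaling, its entries are integers with $n^{o(1)}$ bits.

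Applying such a matrix to $u^\tau$ vectors is one rectangular product. By (M2), it takes $u^{1+1/(4\tau)+o(1)}$ operations per vector. By (M3), we may use a fixed rational bilinear algorithm and clear its denominators. The recursion has depth $O(\log n)$, so the computation is exact and all integers have $n^{o(1)}$ bits.

Theorem 2.6 therefore computes any batch of at least $n^{3\tau}$ products of $p\times p$ zero–one matrices in time $n^{\max(c,\,2+1/(2\tau))+o(1)}$ each. Splitting entries into signs and bits, we can multiply matrices of $O(\log n)$-bit integers in amortized time $O(n^{c'})$.

**Step 2: One large product.** Let $H=\lceil n^{2\tau}\rceil$ and $N=pH$. View an $N\times N$ matrix as an $H\times H$ matrix of $p\times p$ blocks. Put $\varepsilon'=(\omega-c')/(4\tau)$.

By (M3), the product reduces to $O(H^{\omega+\varepsilon'})$ linear operations on blocks and one batch of $O(H^{\omega+\varepsilon'})$ block products. The blocks have $O(\log n)$-bit entries, and we may pad the batch to size $H^2\ge n^{3\tau}$. By Step 1, the total time is
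$$O\big(H^{\omega+\varepsilon'}n^{c'}\big)=O\big(N^\omega n^{-(\omega-c')/2}\big)=O(N^{\omega-\varepsilon}),\qquad\varepsilon=\frac{\omega-c'}{2(2\tau+1)}.$$
Other values of $N$ are handled by padding. ∎

## 6 Conclusion and future work

The exponent $\omega/2$ reached in [11] is forced by the geometry of $\mathrm{SO}(n)$ and $\mathrm U(n)$. No other projection or forward process improves it for sampling a density, and no choice of coordinates improves it for a Brownian step. Under a standard hypothesis, approximation does not improve it for smooth generators. Training with conjugation-invariant noise on $\mathrm{SO}(n)$ can approach the Euclidean cost, because it does not need independent examples.

Three questions remain open. Can the smoothness condition be removed from Theorem 2.6? Does the lower bound persist at constant relative Wasserstein error? Can Theorem 2.8 be achieved with small batches and without fast matrix multiplication?
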